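# Scheduling Subset Tests: The Price of Periodicity and of Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous test scheduling we are given $n$ prioritized elements and a collection of subsets, called tests, and we seek an infinite sequence of tests that covers every element frequently. The schedules of Cohen, Kaplan, and Mansour have two convenient properties: each test recurs with a fixed period, and each element relies on a single test. We study how far their guarantees can be improved while retaining either property.

Call a schedule, possibly with idle steps, $\rho$-*regular* if the intervals between invocations of each test vary by a factor of at most $\rho$. For the weighted maximum of worst-case cover times, we show that the largest ratio of the $\rho$-regular optimum to the unrestricted deterministic optimum is $\Theta(1+\log n/\log(\rho\log n))$. Perfect periodicity therefore costs $\Theta(\log n/\log\log n)$, whereas for singleton tests it costs at most 2. For the weighted sum we obtain the same bound when $\log\rho\ge(\log\log n)^2$, and determine the ratio within a factor $O(\log\log n)$ for smaller $\rho$.

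For the weighted maximum we also consider schedules in which each element commits to at most $\ell$ tests. Unless P = NP, the best ratio to the unrestricted optimum attainable in polynomial time is $\Theta(\log n+\log^2 n/\ell)$. The $O(\log^2 n)$ ratio of Cohen, Kaplan, and Mansour is thus optimal for every constant $\ell$.

## 1 Introduction

A test scheduling instance $(E,\mathcal S,\boldsymbol p)$ has $n$ elements, positive priorities $p_e$, and a family $\mathcal S$ of tests, each a subset of $E$. A continuous schedule invokes at most one test per step, forever. Each element is charged for the longest time it waits to be covered. The MAX$_e$ objective is the weighted maximum of these charges, and the SUM$_e$ objective is their weighted sum. The model describes, for example, the detection of silent network failures by probe packets [6].

Cohen, Kaplan, and Mansour [7] gave combinatorial algorithms with approximation ratios $O(\log^2 n)$ for MAX$_e$ and $O(\log n)$ for SUM$_e$. Their schedules are *perfectly periodic*, so each probe can be driven by its own timer. They are also *choose-1*, meaning that the guarantee for each element comes from one designated test. The authors showed that on every instance some schedule with both properties is within $O(\log n)$ of optimal. They also gave a binary tree instance on which choose-1 schedules lose $\Omega(\log n)$. The optimal schedule for that instance is a round robin, so the example gives no bound on the cost of periodicity.

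Perfect periodicity is well understood for *singletons*, where each test holds one element. Rounding periods to powers of two loses a factor of at most 2 [1, 7]. Finer bounds are given in [2, 3], and Brakerski and Patt-Shamir [4] study the tradeoff between jitter and approximation. For subset tests we know of no earlier superconstant lower bound on the cost of periodicity, and no upper bound below $O(\log n)$.

Without a limit on commitments, the MAX$_e$ ratio is known to be $\Theta(\log n)$ unless P = NP. Cicerone et al. [5], who call the problem Fair Hitting Sequence, gave a randomized $O(\log n)$ approximation. Mendoza-Cadena et al. [10] gave a deterministic one. The matching hardness is inherited from set cover [6, 8, 9].

**Contributions:** We first show that any schedule can be made $\rho$-regular while stretching the cover time of every element by $O(1+\log n/\log(\rho\log n))$ (Section 3). For perfect periodicity, which is the case $\rho=1$, this improves the $O(\log n)$ bound of [7] to $O(\log n/\log\log n)$.

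Our main result is a matching lower bound for MAX$_e$, valid for all $\rho$ (Section 4). It is unconditional and applies to schedulers with unlimited running time. The same construction gives $\Omega(\log n/(\log\rho+(\log\log n)^2))$ for SUM$_e$. For both objectives, coming within a constant factor of the optimum can require a test whose longest interval is $n^{\Omega(1)}$ times its shortest. For SUM$_e$ and small $\rho$, our bounds leave a factor of $O(\log\log n)$ open.

Finally, we determine the approximation ratio attainable for MAX$_e$ in the choose-$\ell$ model of [7] (Section 5). Measured against the unrestricted optimum, as in [7], it is $\Theta(\log n+\log^2 n/\ell)$ unless P = NP. Hence $\Theta(\log n)$ commitments per element are necessary and sufficient for removing the second logarithm.

## 2 Preliminaries

We assume that $n\ge16$ and that every element belongs to some test. We write $\log$ for $\log_2$.

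A *schedule* $\boldsymbol\sigma$ is a deterministic infinite sequence whose entries are tests or idle steps. The worst-case *cover time* $\mathsf M_t[e|\boldsymbol\sigma]$ is the least $g$ such that every $g$ consecutive positions include a test containing $e$. Thus the covering invocation is counted. In the notation of [6, 7], our objectives are

$$\text{MAX}_e:\ \ \mathsf M_e\mathsf M_t[\boldsymbol\sigma]=\max_e p_e\,\mathsf M_t[e|\boldsymbol\sigma],\qquad \text{SUM}_e:\ \ \mathsf E_e\mathsf M_t[\boldsymbol\sigma]=\sum_e p_e\,\mathsf M_t[e|\boldsymbol\sigma].$$

The prefix $\mathrm{opt}_D$ denotes the infimum over all schedules. We only study ratios, so we do not normalize priorities.

### 2.1 Regular testing

An *interval* of a test is the distance between two consecutive invocations of it. For $\rho\ge1$, a schedule is *$\rho$-regular* if each test it uses is invoked infinitely often and has its longest interval at most $\rho$ times its shortest. The prefix $\mathrm{opt}_\rho$ denotes the infimum over these schedules.

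Let $d_s$ be the shortest interval of test $s$, with $d_s=\infty$ if there is none. The *peak load* of a schedule is $\sum_s 1/d_s$. In a $\rho$-regular schedule, $s$ has lower limiting frequency at least $1/(\rho d_s)$, so the peak load is at most $\rho$. Our lower bounds use only this consequence of regularity.

### 2.2 Choose-$\ell$ testing

In a *choose-$\ell$* schedule [7], each element commits to at most $\ell$ tests containing it. Its cover time is computed from invocations of these tests alone. Section 5 uses the following two results.

**Lemma 1.** [6, Theorem 3.2 and Lemma 4.4] *One can compute in polynomial time a distribution $\boldsymbol q$ on tests such that $Q_e=\sum_{s\ni e}q_s$ satisfies $p_e/Q_e\le \mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t$ for all $e$.*

**Lemma 2.** [8] *Given a set cover instance with $N$ elements and an integer $k$, it is NP-hard to distinguish whether the smallest cover has size at most $k$ or at least $\frac12k\ln N$.*

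## 3 Regular schedulers

We build schedules from *lanes*, each of which is a cyclic sequence of tests and idle steps. With $\Lambda$ lanes, a *round* consists of $\Lambda$ positions and executes one step of each lane, in a fixed order.

Let $\boldsymbol\sigma$ be a schedule, $b\ge2$ an integer, and $K=\lceil\log_b n\rceil$. For $0\le i\le K$, cut the first $b^K$ positions of $\boldsymbol\sigma$ into *level-$i$ segments* of length $b^i$. A segment of level $i+1$ has $b$ children. A test is *repeated* in the segment if it occurs in at least two of them.

**Algorithm 1** Regularizing a schedule

1. For $0\le i<K$, let $P_i$ be a level-$(i+1)$ segment with the fewest repeated tests, and let $r_i$ be their number.
2. For $0\le i<K$, create a *main lane* of level $i$ that cycles through $b$ *frames* of $2b^i$ rounds each. Frame $k$ lists the distinct tests of the $k$th child of $P_i$ and then idles.
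3. Create a lane of level $K$ that cycles through a cover of $E$ by at most $n$ distinct tests.
4. *(Periodic version only.)* In main lane $i$, replace the repeated tests of $P_i$ by idle steps. Place each of them once in one of $\lceil r_i/b^i\rceil$ *auxiliary lanes* of level $i$ and period $b^i$.
5. Keep each test only at the lowest level where it appears. Replace its other appearances by idle steps.

**Theorem 1.** *For every $\rho\ge1$ and every schedule $\boldsymbol\sigma$ with finite cover times, there is a $\rho$-regular schedule $\boldsymbol\tau$ such that, for all $e$,*

$$\mathsf M_t[e|\boldsymbol\tau]\le O\!\left(1+\frac{\log n}{\log(\rho\log n)}\right)\mathsf M_t[e|\boldsymbol\sigma].$$

*Proof.* Let $g=\mathsf M_t[e|\boldsymbol\sigma]$. We first show that in either version of the algorithm, some lane covers $e$ in every $12g$ consecutive rounds. This gives $\mathsf M_t[e|\boldsymbol\tau]\le12\Lambda g$.

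If $g\ge b^K$, the claim holds because some test containing $e$ survives and every lane has period at most $2b^K$. Otherwise $b^i\le g<b^{i+1}$ for some $i<K$. If a test containing $e$ appears at a level below $i$, or in an auxiliary lane of level $i$, then $e$ is covered every $2b^i\le2g$ rounds.

In the remaining case, main lane $i$ retains all its tests that contain $e$. Put $h=\lceil g/b^i\rceil\le b$. Any $h$ consecutive children of $P_i$ cover $e$. Any $2h$ consecutive frames include $h$ consecutive frames from a single pass through the cycle. So $e$ is covered in every $(2h+1)\cdot2b^i\le12g$ rounds.

It remains to choose $b$. After step 5, each test appears in at most one lane.

If $\rho\ge\log n$, take $b=\lfloor\rho/2\rfloor$ and omit step 4. The second half of every frame is idle, so intervals in main lane $i$ are between $b^i$ and $2b^{i+1}$ rounds. The schedule is $\rho$-regular and $\Lambda=K+1=O(1+\log n/\log\rho)$.

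If $\rho<\log n$, take $b=\lceil\sqrt{\log n}\,\rceil$ and include step 4. Each test now appears once per cycle of its lane, so the schedule is perfectly periodic. Let $a_ib^K$ be the sum, over level-$i$ segments, of the number of distinct tests in the segment. A repeated test is counted at least twice by the children of a segment and once by the segment itself. Averaging over segments gives $r_i\le b^{i+1}(a_i-a_{i+1})$. Hence

$$\sum_{i<K}r_i/b^i\le b\,(a_0-a_K)\le b,$$

and $\Lambda\le2K+1+b=O(\log n/\log\log n)$. □

## 4 Relating Regular and Unrestricted Testing

Theorem 1 bounds the ratio of $\mathrm{opt}_\rho$ to $\mathrm{opt}_D$ from above for both objectives. We now bound it from below. In our instances, an unrestricted schedule makes each invocation useful at all time scales simultaneously. With low peak load, an average invocation can be useful at only a constant number of them.

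### 4.1 Instances from Hamming graphs

Fix an integer $C\ge1$ and put

$$K=100C,\qquad \alpha=\frac{C}{K^2}=\frac1{100K},\qquad \eta=\frac{\alpha^2}{8K}.$$

Let $b$ be an integer with

$$b\ge 2\rho K/\eta. \tag{1}$$

**Tests.** Consider the graph on $[b]^K$ in which two vertices are adjacent when they differ in exactly one coordinate. It has degree $D=K(b-1)$. The tests are its $m=Db^K/2$ edges. A *dart* is a pair $(x,s)$ of a vertex and an incident edge.

For $0\le i\le K$, a *level-$i$ block* is a set of $b^i$ vertices obtained by fixing coordinates $i+1,\dots,K$. Its vertices have $u_i=Db^i$ darts in total. For a set $W$ of tests, let $f_B(W)$ be the fraction of the darts of block $B$ whose edge is in $W$. Summing over the blocks of level $i$ gives

$$\sum_B f_B(W)=2|W|/u_i. \tag{2}$$

We say that $W$ *saturates* $B$ if $f_B(W)\ge1-\eta$.

**Elements.** A *random level-$i$ element* picks one dart uniformly and independently in each level-$i$ block. It belongs exactly to the edges of the picked darts. The probability that $W$ misses it is

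$$\pi(W)=\prod_B\,(1-f_B(W)). \tag{3}$$

Our instances consist of samples of such elements from every level. Two edges may end up defining the same subset of elements. Identifying them does not affect our bounds, since a schedule for the identified instance is also a schedule on representative edges.

**The sweep.** List the vertices lexicographically, with coordinate 1 changing fastest. Cycle through this list, invoking at each vertex its $D$ edges. Time then splits into consecutive runs of length $u_i$, each going through all darts of one level-$i$ block. Therefore

$$\mathsf M_t[e|\text{sweep}]\le2Db^i\quad\text{for every level-}i\text{ element }e. \tag{4}$$

**Windows.** Put $w_i=Cu_i$ and $T=w_K$. Given a schedule, cut its first $T$ positions into $b^{K-i}$ *level-$i$ windows* of length $w_i$. We use the same letter for a window and for the set of tests invoked in it. A level-$i$ window is *saturating* if it saturates some level-$i$ block. Let $\theta_i$ be the fraction of level-$i$ windows that are saturating.

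Both lower bounds rest on the next lemma.

**Lemma 3.** *Every schedule of peak load at most $\rho$ has $\sum_{i=0}^K\theta_i<7C$.*

*Proof.* Suppose that $\sum_i\theta_i\ge7C$. For each saturating window $I$, say of level $i$, fix a level-$i$ block $B(I)$ that it saturates. For each dart $(x,s)$ of $B(I)$ with $s$ invoked in $I$, let $t$ be the first position of $I$ that invokes $s$. Put a *level-$i$ mark* on the pair $(t,x)$.

At most $2T$ pairs can be marked, because $x$ must be an endpoint of the edge invoked at $t$. Each pair gets at most one mark per level. The number of marks is at least

$$\sum_i\theta_i\,\frac{T}{w_i}\,(1-\eta)u_i\ge7(1-\eta)T\ge6T.$$

Call a mark *inner* if its pair also has marks of a lower and of a higher level. Each pair has at most two marks that are not inner, so at least $2T$ marks are inner. Fix a level $j$, with $0<j<K$, that has at least $2T/K$ inner marks.

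A level-$j$ window is *busy* if it holds at least $w_j/K$ inner level-$j$ marks. The other windows hold at most $T/K$ such marks in total, so busy windows hold at least $T/K$. Let $\mathcal B=\{B(J):J\text{ busy}\}$. We use the higher marks to show that $\mathcal B$ is large, and the lower marks to show that each of its blocks adds to the peak load.

*Higher marks.* An inner level-$j$ mark in a busy window lies on a pair $(t,x)$ with $x\in\bigcup\mathcal B$, and this pair also has a mark of some level $k>j$. A window places at most one mark per dart. Hence

$$\frac TK\le\sum_{k>j}\frac{T}{w_k}\,|\mathcal B|\,u_j\le\frac{T\,|\mathcal B|}{C(b-1)},\qquad\text{so}\qquad|\mathcal B|\ge\frac{C(b-1)}K. \tag{5}$$

*Lower marks.* Fix $B\in\mathcal B$ and a busy window $J$ with $B(J)=B$. For some $i<j$, at least $w_j/K^2$ pairs with position in $J$ are marked at both levels $i$ and $j$. Let $X\subseteq B$ be the set of their vertices. Each vertex has at most $D$ level-$j$ marks in $J$, so

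$$|X|\ge \frac{w_j}{K^2D}=\alpha b^j.$$

Every level-$i$ block $A$ that meets $X$ is contained in $B$ and equals $B(I)$ for some level-$i$ window $I$ inside $J$. Fix one such window $I_A$. Different blocks get different windows. Call a dart of $A$ *missing* if its edge is not invoked in $I_A$. The total number of missing darts is at most

$$\eta u_j\le\eta Kb^{j+1}=\alpha^2b^{j+1}/8.$$

Varying coordinate $j$ partitions $B$ into $b^{j-1}$ cliques of size $b$. On average a clique has at least $\alpha b\ge2$ vertices in $X$. By convexity, the number of clique edges with both endpoints in $X$ is at least

$$b^{j-1}\cdot\frac{\alpha b(\alpha b-1)}2\ge\frac{\alpha^2b^{j+1}}4.$$

At least $\alpha^2b^{j+1}/8$ of these edges have no missing dart. The endpoints of such an edge $s$ differ in coordinate $j>i$, so they lie in different level-$i$ blocks $A$ and $A'$. Thus $s$ is invoked in both $I_A$ and $I_{A'}$, which gives $d_s<w_j\le CKb^{j+1}$. The edges inside $B$ therefore contribute at least $\alpha^2/(8CK)=\eta/C$ to the peak load.

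The blocks in $\mathcal B$ are disjoint. By (5) and (1), the peak load is at least $\eta(b-1)/K>\rho$, a contradiction. □

### 4.2 Ratio for MAX$_e$

**Theorem 2.** *For all $n\ge16$ and $\rho\ge1$, the supremum over instances with $n$ elements satisfies*

$$\sup\frac{\mathrm{opt}_\rho\text{-}\mathsf M_e\mathsf M_t}{\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t}=\Theta\!\left(1+\frac{\log n}{\log(\rho\log n)}\right).$$

*The lower bound holds for all schedules of peak load at most $\rho$.*

*Proof.* The upper bound is Theorem 1. For the lower bound take $b=\lceil2\rho K/\eta\rceil$.

Fix a level $i$ and a set $W$ of at most $w_i$ tests that saturates no level-$i$ block. For $0\le f\le1-\eta$, concavity gives

$$\ln(1-f)\ge\frac{f}{1-\eta}\ln\eta\ge2f\ln\eta.$$

By (2) and (3), $\pi(W)\ge\eta^{4C}$.

Draw $N=\lceil m\eta^{-4C}\rceil$ independent random level-$i$ elements. The probability that $W$ covers all of them is at most $e^{-m}$, and there are at most $2^m$ sets $W$. We can therefore fix a sample that no such $W$ covers. Do this for every level, and give level-$i$ elements priority $b^{-i}$.

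By (4), $\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t\le2D$. Now consider a schedule of peak load at most $\rho$. Since $7C<K+1$, Lemma 3 gives a window of some level $i$ that is not saturating. This window misses a level-$i$ element, so the objective exceeds $b^{-i}w_i=CD$. The ratio is at least $C/2$.

The instance has $(K+1)N=2^{O(C\log(2C\rho))}$ elements. Take $C=\lfloor c\log n/\log(\rho\log n)\rfloor$ for a small absolute constant $c>0$. If $C\ge1$, the instance has at most $n$ elements, and we reach exactly $n$ by duplicating elements. If $C=0$, the trivial ratio 1 suffices. □

### 4.3 Ratio for SUM$_e$

**Theorem 3.** *For all $n\ge16$ and $\rho\ge1$, there is an instance with $n$ elements on which every schedule $\boldsymbol\tau$ of peak load at most $\rho$ has*

$$\mathsf E_e\mathsf M_t[\boldsymbol\tau]\ge\Omega\!\left(1+\frac{\log n}{\log\rho+(\log\log n)^2}\right)\mathrm{opt}_D\text{-}\mathsf E_e\mathsf M_t.$$

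*This matches Theorem 1 when $\log\rho\ge(\log\log n)^2$.*

Here we need a constant fraction of the elements to be missed, on a constant fraction of the levels. One window may miss very few elements, so we show that different windows tend to miss different elements. Let $H=\sum_{d=1}^K1/d$ and take

$$b=\lceil2\rho K\eta^{-1-2H}\rceil, \tag{6}$$

which satisfies (1).

**Lemma 4.** *For every schedule of peak load at most $\rho$, at least $(K+1)/3$ levels $i$ have the following property. With probability at least $1/9$, a random level-$i$ element is missed by some level-$i$ window.*

*Proof.* A test invoked $\nu\ge1$ times in the first $T$ positions has *class* $c\le K$, where $c$ is the integer with $b^{K-c-1}<\nu\le b^{K-c}$. Let $\mu_c$ be the fraction of these $T$ positions that invoke tests of class $c$.

At level $i$, define the *weight* of a set $W$ of tests to be $2|W|/u_i$, as in (2). Every level-$i$ window has weight at most $2C$. Let $y_c(I)$ be the weight of the class-$c$ tests in window $I$. Its average over level-$i$ windows is at most $2C\mu_c$. There are at most $T/b^{K-i+1}=w_i/b$ tests of class at most $i-2$, so their total weight is at most $2C/b\le1/8$.

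*Good windows.* Call a level-$i$ window $I$ *good* if

- (a) it is not saturating,
- (b) $y_{i-1}(I)+y_i(I)\le1/8$, and
- (c) $\sum_{d\ge1}y_{i+d}(I)/d\le H$.

For each condition, sum over $i$ the fraction of level-$i$ windows that violate it. For (a), the sum is below $7C$ by Lemma 3. By Markov's inequality, the sums for (b) and (c) are at most

$$8\cdot2C\sum_i(\mu_{i-1}+\mu_i)\le32C\qquad\text{and}\qquad\frac{2C}H\sum_i\sum_{d\ge1}\frac{\mu_{i+d}}d\le2C.$$

The total is at most $41C$, so fewer than $55C$ levels have less than a quarter of their windows good. At least $(K+1)/3$ levels remain. Fix one of them, $i$.

*Overlap of two windows.* Fix a good window $I$ and let $I'$ be a uniformly random good window. Let $\omega$ be the weight of the set of tests common to $I$ and $I'$.

Let $d\ge0$ be an integer. By (b), (c), and the bound on classes at most $i-2$, the tests of $I$ of class at most $i+d$ have weight at most $1/4+dH$. A test of higher class is invoked at most $b^{K-i-d-1}$ times, so it lies in $I'$ with probability at most $4b^{-d-1}$. The expected weight of the common tests of higher class is thus at most $8Cb^{-d-1}$. Markov's inequality gives

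$$\Pr[\omega>1/2+dH]\le32C\,b^{-d-1}. \tag{7}$$

*Correlation of two windows.* Let $R=\pi(I\cup I')/(\pi(I)\pi(I'))$. By (3), $R$ is a product over blocks. For a block $B$, write $f=f_B(I)$ and $f'=f_B(I')$, and let $o$ be the value of $f_B$ on the common tests. By symmetry assume $f'\le f$. Then $o\le f'\le f<1-\eta$, and the factor of $B$ is

$$\frac{1-f-f'+o}{(1-f)(1-f')}=1+\frac{o-ff'}{(1-f)(1-f')}\le1+\frac{o}{1-f'}.$$

If $o\le1/2$, then $2f'\le f+f'\le1+o$ gives $f'\le3/4$, and the factor is at most $e^{4o}\le\eta^{-2o}$. If $o>1/2$, the factor is at most $1/(1-f')\le1/\eta\le\eta^{-2o}$. By (2), the values $o$ sum to $\omega$. Therefore

$$R\le e^2\ \text{ if }\omega\le1/2,\qquad R\le\eta^{-2\omega}\ \text{ always}. \tag{8}$$

*Second moment.* For a random level-$i$ element, let $Z$ be the average over good windows $I$ of $\mathbf 1[I\text{ misses the element}]/\pi(I)$. Then $\mathbb E Z=1$, and $\mathbb E Z^2$ is the average of $R$ over ordered pairs of good windows. By (7) and (8),

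$$\mathbb E Z^2\le e^2+\sum_{d\ge0}32C\,b^{-d-1}\eta^{-1-2(d+1)H}=e^2+\frac{32C}{\eta}\sum_{d\ge1}\left(\frac{\eta^{-2H}}b\right)^{d}.$$

By (6), $\eta^{-2H}/b\le\eta/(200C)$, so $\mathbb E Z^2\le e^2+1<9$. The Cauchy–Schwarz inequality now gives $\Pr[Z>0]\ge1/9$. □

*Proof of Theorem 3.* Draw $N=\lceil72(T\ln(m+1)+K+1)\rceil$ independent random elements at each level. Consider a length-$T$ prefix of a schedule of peak load at most $\rho$, and a level with the property in Lemma 4. By the Chernoff bound, the probability that fewer than $N/18$ sampled elements of that level are missed by some window of that level is at most $e^{-N/72}$. There are at most $(m+1)^T$ prefixes and $K+1$ levels, so some sample avoids all these events. Fix it, and give level-$i$ elements priority $b^{-i}/N$.

By (4), $\mathrm{opt}_D\text{-}\mathsf E_e\mathsf M_t\le2D(K+1)$. Each missed element contributes more than $b^{-i}w_i/N=CD/N$. So every schedule of peak load at most $\rho$ has

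$$\mathsf E_e\mathsf M_t\ge\frac{K+1}3\cdot\frac{CD}{18},$$

and the ratio is at least $C/108$.

The number of elements is $b^{O(K)}=2^{O(C(\log\rho+\log^2(2C)))}$. Take $C=\lfloor c\log n/(\log\rho+(\log\log n)^2)\rfloor$ for a small absolute constant $c>0$. We finish as in Theorem 2, splitting the priority of a duplicated element among its copies. □

## 5 Choose-$\ell$ continuous testing

We now drop regularity and limit the number of commitments.

### 5.1 Hardness for MAX$_e$

Our reduction takes the product of a set cover instance with the binary tree example of [7, Section 5.2]. The two logarithmic losses multiply.

**Theorem 4.** *There is a constant $c>0$ such that, given an instance and an integer $k$, it is NP-hard to distinguish between the following cases:*

- $\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t\le k$;
- *for every $\ell\ge1$, every choose-$\ell$ schedule has $\mathsf M_e\mathsf M_t\ge ck\,(\log n+\log^2n/\ell)$.*

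*Proof.* Take a set cover instance with $N$ elements as in Lemma 2. Let $\kappa$ be its optimum and $L=\lceil\log N\rceil$.

Create a test $(S,x)$ for each set $S$ and each $x\in\mathbb Z_{2^L}$. Create an element $(v,i,r)$, of level $i$ and priority $2^{-i}$, for each original element $v$, each $0\le i\le L$, and each $r\in\mathbb Z_{2^i}$. The test contains the element when $v\in S$ and $x\equiv r\pmod{2^i}$. We have $N\le n\le4N^2$.

Suppose $\kappa\le k$. Cycle through $x=0,1,\dots,2^L-1$, and for each $x$ invoke the tests $(S,x)$ of an optimal cover in a fixed order. Level-$i$ elements have cover time at most $k2^i$, so the objective is at most $k$.

Conversely, consider a choose-$\ell$ schedule with finite objective $V$. The level-0 elements force $V\ge\kappa$. Pass to a sequence of prefixes along which the frequency of every test $s$ converges, say to $q_s$. A level-$i$ element is covered by its committed tests in every $V2^i$ steps, so one of these tests belongs to

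$$F_i=\{s: q_s\ge2^{-i}/(\ell V)\}.$$

Thus $F_i$ covers level $i$, which requires $\kappa$ different tests for each of the $2^i$ residues. Summing a geometric series for each test,

$$\kappa(L+1)\le\sum_{i=0}^L2^{-i}|F_i|=\sum_s\ \sum_{i:\,s\in F_i}2^{-i}\le\sum_s2\ell Vq_s\le2\ell V.$$

So $V\ge\kappa\max\{1,(L+1)/(2\ell)\}$. When $\kappa\ge\frac12k\ln N$, this is the second case. □

The objective of an explicitly listed cycle, with its commitments, can be evaluated in polynomial time. So unless P = NP, no polynomial-time algorithm that outputs such choose-$\ell$ schedules has ratio $o(\log n+\log^2n/\ell)$ to the unrestricted optimum. In particular, the choose-1 scheduler ContMaxSchedule of [7] is optimal up to a constant factor for every constant $\ell$.

### 5.2 A matching scheduler

Like [5, 6], we sample tests from the distribution of Lemma 1. Like [5], we cover elements of very low frequency separately. To limit commitments, we let an element use lanes of longer period only in the stretches of time where shorter lanes fail it.

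**Theorem 5.** *There is a deterministic polynomial-time algorithm that, given an instance and $\ell\ge1$, outputs a cyclic choose-$\ell$ schedule with*

$$\mathsf M_e\mathsf M_t\le O(\log n+\log^2n/\ell)\ \mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t.$$

*Proof.* Compute $\boldsymbol q$ by Lemma 1 and put

$$L=\lceil\log n\rceil,\qquad h=\min\{\ell,L\},\qquad\lambda=\lceil\ln4+\ln(2n)/h\rceil.$$

For each $0\le j\le2L$, create $\lambda$ lanes of period $2^j$, with all entries drawn independently from $\boldsymbol q$. Add one lane of period $2^L$ that contains a cover of $E$. The number of lanes is

$$\Lambda=\lambda(2L+1)+1=O(\log n+\log^2n/\ell).$$

By Lemma 1, it suffices to give each element cover time at most $4\Lambda/Q_e$. An element with $Q_e<1/n$ achieves this by committing to one test of the last lane.

For any other element $e$, let $i=\lceil\log(1/Q_e)\rceil\le L$. Group the rounds into frames of length $2^i$, numbered from 0. Form a binary tree with nodes $(d,r)$, for $0\le d<h$ and $0\le r<2^d$. Node $(d,r)$ represents the frames congruent to $r$ modulo $2^d$. If $d<h-1$, its children are $(d+1,r)$ and $(d+1,r+2^d)$.

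In all frames represented by $(d,r)$, the random lanes of period $2^{i+d}$ show the same $\lambda2^i$ entries. The node *fails* if none of these entries contains $e$. Different nodes depend on disjoint entries. They therefore fail independently, each with probability at most $(1-Q_e)^{\lambda2^i}\le \exp(-\lambda)$.

Let $Y_e$ count the $h$-node subtrees that contain the root and consist of failing nodes. There are at most $4^h$ candidates, so

$$\mathbb E\,Y_e\le4^h\exp(-\lambda h)\le\frac1{2n}.$$

Suppose $Y_e=0$. Explore the tree from the root, stopping at nodes that do not fail. At most $h-1$ failing nodes are met, so the exploration stops at no more than $h$ nodes, all of depth less than $h$. These stopping nodes partition the frames. For each of them, let $e$ commit to one of its entries that contains $e$. Then $e$ makes at most $h\le\ell$ commitments and is covered in every frame. Its cover time is at most $2\cdot2^i\Lambda\le4\Lambda/Q_e$.

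Since $\mathbb E\sum_eY_e\le1/2$, the method of conditional expectations finds entries for which every $Y_e$ is zero. To see that this takes polynomial time, note that there are $O(\lambda n^2)$ entries and that each tree has fewer than $2n$ nodes. After some entries are fixed, the nodes $v$ of a tree still fail independently, with explicit probabilities $\varphi_v$. Define

$$G_v(z)=1+\varphi_v\,z\prod_{v'\text{ child of }v}G_{v'}(z).$$

The conditional expectation of $Y_e$ is the coefficient of $z^h$ in $G_{\rm root}$, which can be computed bottom-up. The resulting cycle has length $\Lambda4^L$, which is polynomial in $n$. □

## References

1. A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber. Minimizing service and operation costs of periodic scheduling. *Math. Oper. Res.*, 27(3):518–544, 2002.
2. A. Bar-Noy, A. Nisgav, and B. Patt-Shamir. Nearly optimal perfectly periodic schedules. *Distributed Computing*, 15, 2002.
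3. Z. Brakerski, A. Nisgav, and B. Patt-Shamir. General perfectly periodic scheduling. *Algorithmica*, 45, 2006.
4. Z. Brakerski and B. Patt-Shamir. Jitter-approximation tradeoff for periodic scheduling. *Wireless Networks*, 12, 2006.
5. S. Cicerone, G. Di Stefano, L. Gąsieniec, T. Jurdziński, A. Navarra, T. Radzik, and G. Stachowiak. Fair hitting sequence problem: Scheduling activities with varied frequency requirements. In *CIAC*, 2019.
6. E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792.
7. E. Cohen, H. Kaplan, and Y. Mansour. Scheduling subset tests: One-time, continuous, and how they relate. In *APPROX*, 2013.
8. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.
9. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.
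10. M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. arXiv:2602.11826, 2026.
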